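\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{maintheorem}{Theorem \ref{thm:main}}

\def\cZ{\mathcal{Z}}
\def\cL{\mathcal{L}}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{A short proof of the mixing time bound for an unaligned Gibbs sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We consider the Gibbs sampler on $[0,1]^2$ whose target has density
  proportional to $\exp(-A^2(u-v)^2)$. Gerencs\'er proved the conjecture
  of Diaconis that it mixes in $O(A^2)$ steps.

  We give a short proof of this theorem, using one differentiation, the
  Cauchy--Schwarz inequality and a telescoping sum. It shows that from
  every starting point the total variation distance to the target after
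  $t$ steps is at most $\sqrt{(8A^2+2)/t}$.
\end{abstract}

\section{Introduction}

The Gibbs sampler approximates a multivariate distribution by repeatedly
redrawing one coordinate from its conditional law given the others. It is
among the most widely used Markov chain Monte Carlo methods, see
\cite{diaconis} for a survey. To use it one needs to know how many steps
are enough, and this can be hard to determine even in two dimensions. When
the coordinates are strongly correlated each move is short, and when the
state space has a boundary the moves change their character near it.

Both difficulties are present in the following example of Diaconis, named
in \cite{gerencser} the \emph{coordinate Gibbs sampler for the diagonal
distribution}. For $A>0$ let $\pi$ be the probability measure on $[0,1]^2$
with density proportional to $\exp(-A^2(u-v)^2)$. In one step of the chain
$X(t)$, a fair coin selects one of the two coordinates, which is then
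redrawn from its conditional distribution under $\pi$. The chain has to
travel along the diagonal by horizontal and vertical moves of length about
$1/A$, which suggests that about $A^2$ steps are needed.

Write $\cL(X(t))$ for the law of $X(t)$ and
$\|\rho-\sigma\|_{\rm TV}:=\sup_S|\rho(S)-\sigma(S)|$, with $S$ ranging
over Borel sets. The mixing time is
$$t_{\rm mix}(X,\alpha):=\sup_{X(0)\in[0,1]^2}
\min\{t:\|\cL(X(t))-\pi\|_{\rm TV}\le\alpha\}.$$
Gerencs\'er \cite[Theorem 1]{gerencser} proved that for each $0<\alpha<1$
there is a $\beta$ with $t_{\rm mix}(X,\alpha)\le\beta A^2$ for all large
$A$. We give a simpler proof, which also makes the statement explicit.

\begin{theorem}
  \label{thm:main}
  For every $A>0$, every starting point $X(0)\in[0,1]^2$ and every integer
  $t\ge1$,
  $$\|\cL(X(t))-\pi\|_{\rm TV}\le\sqrt{\frac{8A^2+2}{t}}.$$
  In particular, $t_{\rm mix}(X,\alpha)\le 11\alpha^{-2}A^2$ whenever
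  $0<\alpha<1$ and $A\ge1$.
\end{theorem}

The proof in \cite{gerencser} passes through five auxiliary processes. It
treats the ends and the middle of the diagonal by separate couplings,
invokes the Erd\H{o}s--Kac limit theorem, and is closed by a numerical
evaluation. Gerencs\'er and Ottolini \cite{go} extended the order $A^2$ to
higher dimensions, but in a Wasserstein distance.

General tools developed since then offer other routes. The contractive
coupling and the variance bound for truncated Gaussians in
\cite[Lemmas 3.2 and 3.3]{go} can be combined with the shifted composition
theorem of Altschuler and Chewi \cite[Theorem 3.2]{ac} and Pinsker's
inequality. This handles alternating updates, after which one still has to
return to the random order. Ascolani, Lavenant and Zanella \cite{alz} prove
entropy bounds for Gibbs samplers with log-concave targets by transport
methods. These approaches rest on log-concavity and on a general theorem
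with a substantial proof of its own.

The argument below works with $X(t)$ itself. It needs no coupling, no
log-concavity and no separate treatment of the boundary. We follow a
bounded test function under the transition operator and show that, as long
as it is far from constant in the \emph{supremum} norm, its squared
$L^2(\pi)$ norm decreases at a rate of order at least $1/A^2$. That norm is
bounded at the start, so this can last only $O(A^2)$ steps.

The ingredients are classical. Viewing Gibbs updates as orthogonal
projections is standard, see \cite{amit} and \cite{dks}. The derivative
estimate in Lemma~\ref{lm:smooth} is the Cram\'er--Rao argument, and
similar estimates for conditional means are used to obtain Poincar\'e
inequalities for Gibbs samplers, for instance in \cite{mixture}. Deducing
uniform bounds from the loss of $L^2$ norm goes back to Nash \cite{nash},
see \cite{dsc} for Markov chains. That repeating an update has no further
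effect is also exploited in \cite{gerencser}. What we add is the way these
are combined in Proposition~\ref{prp:step}. The proof relies on no result
from these papers.

Section~\ref{sec:prelim} introduces the operators and records three
elementary bounds. Section~\ref{sec:dynamics} relates oscillation to loss
of norm, and Section~\ref{sec:mixing} sums this relation to prove
Theorem~\ref{thm:main}. Section~\ref{sec:further}, which is not needed for
the theorem, improves the dependence on $\alpha$ and treats other
densities.

\section{Preliminaries, two projections}
\label{sec:prelim}

Put $\varphi(x):=\exp(-A^2x^2)$ and
$$Z(v):=\int_0^1\varphi(u-v)\,du,\qquad \cZ:=\int_0^1Z(v)\,dv,$$
so that $\pi$ has density $\varphi(u-v)/\cZ$. Test functions are bounded
Borel functions, defined at every point of the square. Redrawing the first
or the second coordinate acts on them by
\begin{align*}
  Uf(u,v)&:=\frac1{Z(v)}\int_0^1f(w,v)\varphi(w-v)\,dw,\\
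  Vf(u,v)&:=\frac1{Z(u)}\int_0^1f(u,w)\varphi(w-u)\,dw.
\end{align*}
The transition operator of the chain is $P:=(U+V)/2$, that is,
$P^tf(x)=\mathbb{E}[f(X(t))\mid X(0)=x]$.

We measure test functions in two ways,
$$\|f\|:=\Big(\int f^2\,d\pi\Big)^{1/2},\qquad \osc(f):=\sup f-\inf f.$$
The oscillation is a seminorm, and $\osc(Pf)\le\osc(f)$ because $Pf$ is an
average of values of $f$. The operator $U$ is the conditional expectation
given $v$ under $\pi$. Hence it preserves the $\pi$-mean, and it is the
orthogonal projection in $L^2(\pi)$ onto the functions of $v$ alone, which
it fixes pointwise. The same holds for $V$ and the functions of $u$ alone.

\begin{lemma}
  \label{lm:integrals}
  Let $H:=\int_0^1\varphi$. For every $v\in[0,1]$,
  $$H\le Z(v)\le 2H,\qquad
  \int_0^1(u-v)^2\varphi(u-v)\,du\le\frac{H}{A^2}.$$
\end{lemma}
\begin{proof}
  We have $Z(v)=\int_0^v\varphi+\int_0^{1-v}\varphi$. Both terms are at
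  most $H$, and the second is at least $\int_v^1\varphi$ since $\varphi$
  decreases on $[0,1]$. The last integral in the statement is at most
  $2\int_0^1x^2\varphi(x)\,dx$, which equals $(H-\varphi(1))/A^2$ by
  partial integration.
\end{proof}

\section{Dynamics of test functions}
\label{sec:dynamics}

We first show that if a function of $u$ is close in $L^2(\pi)$ to a
function of $v$, then one update makes it nearly constant on the whole
square. We then apply this to the pair $Vf$, $Uf$.

\subsection{Updating one coordinate}

\begin{lemma}
  \label{lm:smooth}
  If $g$ depends only on $u$ and $h$ depends only on $v$, then both
  $\osc(Ug)$ and $\osc(Vh)$ are at most $\sqrt8\,A\,\|g-h\|$.
\end{lemma}
\begin{proof}
  By symmetry it suffices to treat $m(v):=Ug(u,v)$. As $g$ is bounded and
  $\varphi$ is smooth and positive, $m$ is continuously differentiable.
  Differentiating the identity
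  $\int_0^1(g(u)-m(v))\varphi(u-v)\,du=0$ in $v$ gives
  $$Z(v)\,m'(v)=2A^2\int_0^1\big(g(u)-m(v)\big)(u-v)\,\varphi(u-v)\,du.$$
  By Lemma~\ref{lm:integrals} and the Cauchy--Schwarz inequality on the
  square with weight $\varphi(u-v)$,
  \begin{align*}
    \osc(Ug)\le\int_0^1|m'(v)|\,dv
    &\le\frac{2A^2}{H}\iint|g(u)-m(v)|\,|u-v|\,\varphi(u-v)\,du\,dv\\
    &\le\frac{2A^2}{H}\cdot\sqrt{\cZ}\,\|g-Ug\|\cdot\frac{\sqrt H}{A}
     \le\sqrt8\,A\,\|g-Ug\|,
  \end{align*}
  where the last step uses $\cZ\le2H$. Finally $\|g-Ug\|\le\|g-h\|$,
  because $Ug$ is the function of $v$ nearest to $g$ in $L^2(\pi)$.
\end{proof}

\subsection{Choosing the coordinate at random}

\begin{proposition}
  \label{prp:step}
  Every test function $f$ satisfies
  $$\osc(P^2f)^2\le\tfrac12\osc(Pf)^2+16A^2\big(\|f\|^2-\|Pf\|^2\big).$$
\end{proposition}
\begin{proof}
  Let $g:=Vf$ and $h:=Uf$, so that $Pf=(g+h)/2$. Since $Vg=g$ and $Uh=h$,
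  $$P^2f=\tfrac12Pf+\tfrac14(Ug+Vh).$$
  By Lemma~\ref{lm:smooth}, $\osc(P^2f)$ is at most the average of
  $\osc(Pf)$ and $\sqrt8\,A\,\|g-h\|$. Squaring and using convexity,
  $$\osc(P^2f)^2\le\tfrac12\osc(Pf)^2+4A^2\|g-h\|^2.$$
  Projections do not increase the norm, so the parallelogram law gives
  \[
    \|g-h\|^2=2\|g\|^2+2\|h\|^2-\|g+h\|^2\le4\|f\|^2-4\|Pf\|^2.\qedhere
  \]
\end{proof}

\section{Overall mixing}
\label{sec:mixing}

It remains to add up Proposition~\ref{prp:step} over time.

\begin{maintheorem}
  For every $A>0$, every starting point $X(0)\in[0,1]^2$ and every integer
  $t\ge1$,
  $$\|\cL(X(t))-\pi\|_{\rm TV}\le\sqrt{\frac{8A^2+2}{t}}.$$
  In particular, $t_{\rm mix}(X,\alpha)\le 11\alpha^{-2}A^2$ whenever
  $0<\alpha<1$ and $A\ge1$.
\end{maintheorem}
\begin{proof}
  Let $|f|\le1/2$, and put $d_s:=\osc(P^sf)$ and $D:=d_1^2+\dots+d_t^2$.
  Then $1\ge d_1\ge d_2\ge\dots$. Sum Proposition~\ref{prp:step} over the
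  functions $f,Pf,\dots,P^{t-1}f$. The norms telescope, and we obtain
  $$D-1\le d_2^2+\dots+d_{t+1}^2\le\tfrac12D+16A^2\|f\|^2
  \le\tfrac12D+4A^2.$$
  Therefore
  \begin{equation}
    \label{eq:decay}
    t\,\osc(P^tf)^2\le D\le8A^2+2.
  \end{equation}
  Now take $f=\mathbf{1}_S-1/2$ for a Borel set $S$. The value of $P^tf$ at
  $X(0)$ is $\mathbb{P}(X(t)\in S)-1/2$, and its $\pi$-mean is
  $\pi(S)-1/2$. These two numbers differ by at most $\osc(P^tf)$, which
  proves the first claim. The second follows from
  $\lceil(8A^2+2)/\alpha^2\rceil\le11A^2/\alpha^2$ for $A\ge1$.
\end{proof}

\section{Further estimates}
\label{sec:further}

The order $A^2$ cannot be improved, by the lower bound in
\cite[Section 5]{gerencser}. The dependence on $\alpha$ can be, by the usual
iteration.

\begin{proposition}
  For all $A>0$ and $0<\alpha<1$,
  $$t_{\rm mix}(X,\alpha)\le
  \lceil32A^2+8\rceil\,\lceil\log_2(1/\alpha)\rceil.$$
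\end{proposition}
\begin{proof}
  Let $T:=\lceil32A^2+8\rceil$. After shifting and scaling $f$,
  \eqref{eq:decay} shows that $\osc(P^Tf)\le\osc(f)/2$ for every test
  function. Hence $\osc(P^{kT}\mathbf{1}_S)\le2^{-k}$ for all $k$ and $S$,
  and we conclude as above.
\end{proof}

The Gaussian form of the density served only to evaluate the constant in
Lemma~\ref{lm:smooth}. In general that constant is a weighted Fisher
information.

\begin{proposition}
  Replace $\pi$ by any probability measure on $[0,1]^2$ with a positive,
  continuously differentiable density $p$. Let $p_1(u)$ and $p_2(v)$ be its
  marginal densities, and put
  $$\kappa:=\max\left\{\iint\frac{(\partial_up)^2}{p\,p_1^2}\,du\,dv,\
  \iint\frac{(\partial_vp)^2}{p\,p_2^2}\,du\,dv\right\}.$$
  Then the corresponding Gibbs sampler satisfies
  $\|\cL(X(t))-\pi\|_{\rm TV}\le\sqrt{(\kappa+2)/t}$ for every starting
  point and every $t\ge1$.
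\end{proposition}
\begin{proof}
  Define $U$ and $V$ by the conditional densities of $p$. The
  differentiation in Lemma~\ref{lm:smooth} now reads
  $$p_2(v)\,m'(v)=\int_0^1\big(g(u)-m(v)\big)\,\partial_vp(u,v)\,du,$$
  and the Cauchy--Schwarz inequality gives
  $\osc(Ug)\le\sqrt\kappa\,\|g-Ug\|$. The same computation applies to $V$.
  Thus Lemma~\ref{lm:smooth} holds with $\kappa$ in place of $8A^2$. The
  proofs of Proposition~\ref{prp:step} and of the total variation bound in
  Theorem~\ref{thm:main} use nothing else about the density.
\end{proof}

\end{document}
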